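# Generalization Performance of Overfitted Transfer Learning with Neural Tangent Kernels: Exact Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the neural tangent kernel (NTK) regime with fixed input dimension, a ReLU network that fits noisy labels exactly has a test error that does not vanish. We show that the part of such a network that is transferred to a new task can nevertheless be consistent, and even minimax optimal. The source task has $n$ samples, $p$ common features and $p_1$ task-specific features, and the features may be dependent or redundant. For one network on all $p+p_1\ge3$ features, the transferring error has exact order $n^{-p_1/(p+p_1)}$. With $p_1=2\beta$ it attains the minimax rate for smoothness $\beta$, without a penalty, early stopping or a bandwidth. For separate common and task-specific networks with $p\ge2$, the error vanishes if and only if $p_1>p$, and its order is then $n^{-(p_1-p)/(p_1(p+1))}$. The main step is to prove that the inconsistent interpolator estimates its target at the parametric rate in every fixed direction.

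## 1 Introduction

In parameter transfer, a model is trained on a source task and part of it is reused for a target task. The source model is often large enough to fit its noisy labels exactly, so it matters how much of the noise ends up in the reused part. Ju, Lin, Squillante, Liang and Shroff [1] studied this question for linear regression with independent Gaussian features. They found that redundant features belong in the task-specific part, and that it can pay to give up true common features to make room for them. They left the extension to NTK models open.

Single-task theory suggests a negative answer for these models. In fixed dimension, an overfitted NTK is inconsistent [5–8], so one might expect it to pass a persistent error to the target. Those results concern the total error, however. They do not say how it is divided between the part that is kept and the part that is discarded.

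In this paper, we determine that division up to constant factors. Although the memorized noise has total energy of order one, *each fixed direction receives only $O(1/n)$ of it*. The common part is therefore learned consistently when it occupies a vanishing share of the directions used for interpolation. In a fully connected network, *one redundant task-specific feature is enough*, and a suitable fixed number gives the minimax rate. With two separate networks, *the task-specific one must have strictly more input features than the common one*.

### 1.1 Related Work

Overfitted transfer has been studied in linear models [1, 9, 10]. Sharp analyses of ridge regression such as [11] assume that quadratic forms in the features concentrate. That tool is unavailable for kernel interpolation in fixed dimension, where nearby inputs make the Gram matrix almost singular.

The inconsistency of kernel interpolation was established in [5–8], and nearly matching upper bounds on its total error appear in [12]. Haas et al. [8] restore consistency by adding a spiky kernel whose bandwidth shrinks with $n$. Kobak et al. [13] show that a diverging number of noise features acts as a ridge penalty. In our setting, both the kernel and the number of features are fixed.

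Averaging out nuisance inputs is the marginal integration of Linton and Nielsen [14]. Root-$n$ estimation of a linear component is known for differencing estimators [15] and for suitably tuned wide networks [16]. Nakkiran and Bansal [17] conjectured that interpolating classifiers reproduce coarse statistics of the data, and Theorem 1 is a regression result in that spirit. It also bounds the weights of kernel quadrature at random nodes; see [18] for that question.

Three ideas in our proofs come from earlier work: bump functions at nearest-neighbor scale [5, 6], control variates built from a preliminary approximation (see [19]), and a multilevel sampling recursion [20]. The new step is a leave-one-out recursion that controls close pairs of inputs without losing logarithmic factors.

## 2 System Model

### 2.1 Ground truth

A source input is $u=(x,z)\in[0,1]^p\times[0,1]^{p_1}$, with $p,p_1\ge1$. Here $x$ contains the common features and $z$ the task-specific ones. The label is $y=F(u)+\epsilon$. A feature is *redundant* if $F$ does not depend on it. The *common part* of $F$ is
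$$f=BF,\qquad (BG)(x):=\int G(x,z)\,dz .$$
In the linear model of [1], averaging out $z$ leaves exactly the common linear term.

**Assumption 1.** The $n$ samples are i.i.d. The input has a density $\rho$ with $0<\rho_-\le\rho\le\rho_+<\infty$. The noise satisfies $\mathbb E[\epsilon\mid u]=0$ and $\mathbb E[\epsilon^2\mid u]=\sigma^2>0$.

The features may be dependent. Our upper bounds need only $\mathbb E[\epsilon^2\mid u]\le\sigma^2$.

### 2.2 Learning models

**Assumption 2.** A network with $r$ input features is represented by a kernel on $[0,1]^r$ whose reproducing kernel Hilbert space (RKHS) is the Sobolev space $H^{(r+1)/2}$, with an equivalent norm. We call this a *ReLU kernel*.

The NTK of a ReLU network with at least two hidden layers and input $(u,1)$ satisfies this assumption. Its RKHS on the sphere is this Sobolev space [3, 4, 8], and homogeneity transfers the statement to the cube. The Laplace kernel is another example.

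We consider three architectures, each with kernel $k$ and RKHS $\mathcal H$. The last three columns define notation used below.

| Architecture | Kernel $k$ | $\zeta(u)$ | $d$ | $\theta$ |
|---|---|---|---|---|
| Joint | ReLU kernel on $(x,z)$ | $u$ | $p+p_1$ | $\frac{p}{p+p_1+1}$ |
| Split | ReLU kernel on $x$ + ReLU kernel on $z$ | $z$ | $p_1$ | $\frac p{p+1}$ |
| Partially linear | $x^Tx'$ + ReLU kernel on $z$ | $z$ | $p_1$ | $0$ |

An architecture is *regular* if $d\ge3$ and $\theta<d/(d+1)$. The second condition restricts only the split architecture, where it means $p_1>p$.

### 2.3 Training and parameter transfer

Let $I_ny$ be the function of smallest $\mathcal H$-norm that fits the labels. For a function $G$, write $I_nG$ for the interpolant of its values. The trained source model is $\hat F=I_ny$, the limit of gradient descent from zero output in the NTK regime [2].

The transferred predictor is $\hat f=B\hat F$. With two branches, it is the common branch plus an intercept. In the joint architecture, it is the source network averaged over its task-specific inputs. Computing it requires only the trained network.

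### 2.4 Performance evaluation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Lebesgue $L^2$ norm and inner product. Define
$$\mathcal L_{\rm src}=\mathbb E\|\hat F-F\|^2\quad\text{(source error)},\qquad \mathcal L_{\rm co}=\mathbb E\|\hat f-f\|^2\quad\text{(transferring error)},$$
and
$$h=n^{-1/d},\qquad \lambda=h/n=h^{d+1},\qquad m=\lambda^{-\theta},\qquad \|G\|_t^2=\|G\|^2+t\|G\|_{\mathcal H}^2 .$$
For a continuous linear functional $\ell$ on $\mathcal H$, let $\|\ell\|_*=\sup\{\ell(G):\|G\|_\lambda\le1\}$.

All statements hold for sufficiently large sample sizes. The positive constants $c,C$ depend only on the kernels, $\rho_\pm$, and the smoothness $\beta$ where it appears. Constants hidden in $\asymp$ may also depend on $\sigma$ and $\|F\|_{\mathcal H}$.

## 3 Main Results for Parameter Transfer

**Theorem 1 (error in each direction).** Suppose the architecture is regular and $F\in\mathcal H$. Every continuous linear functional $\ell$ satisfies
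$$\mathbb E\big(\ell(\hat F)-\ell(F)\big)^2\le \frac{C\,(\sigma^2+h\|F\|_{\mathcal H}^2)}{n}\,\|\ell\|_*^2 .\tag{1}$$
Moreover,
$$c\,\sigma^2\le\mathcal L_{\rm src}\le C\,(\sigma^2+h\|F\|_{\mathcal H}^2),\tag{2}$$
$$c\,\sigma^2\frac mn\le\mathcal L_{\rm co}\le C\,(\sigma^2+h\|F\|_{\mathcal H}^2)\frac mn .\tag{3}$$
The lower bounds hold for every $F\in L^2$.

**Theorem 2 (joint architecture).** Let $p+p_1\ge3$. For $F\in\mathcal H$, we have $\mathcal L_{\rm co}\asymp n^{-p_1/(p+p_1)}$. For every $\beta>0$, the class $\mathcal F_\beta=\{F:\|F\|_{H^\beta}\le1,\ |F|\le1\}$ satisfies
$$\sup_{F\in\mathcal F_\beta}\mathcal L_{\rm co}\asymp n^{-\frac{\min\{p_1,\,2\beta\}}{p+p_1}} .\tag{4}$$

**Theorem 3 (two branches).**

(a) In the split architecture with $p_1\le p$, we have $\mathcal L_{\rm co}\ge c\sigma^2$ for every $F\in L^2$.

(b) In the split architecture with $p_1>p$, $p_1\ge3$ and $F\in\mathcal H$,
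$$\mathcal L_{\rm co}\asymp n^{-\frac{p_1-p}{p_1(p+1)}} .$$

(c) In the partially linear architecture with $p_1\ge3$ and $F=x^Tw+g(z)\in\mathcal H$, the learned coefficients satisfy $\mathbb E|\hat w-w|^2\asymp1/n$.

Appendices B, C and D contain the proofs. We first describe what the theorems imply.

### 3.1 Insights common to all architectures

**(1) An inconsistent model is accurate in every fixed direction.** For $\ell=\langle\varphi,\cdot\rangle$ we have $\|\ell\|_*\le\|\varphi\|$. Hence (1) gives
$$\mathbb E\langle\varphi,\hat F-F\rangle^2=O(\|\varphi\|^2/n)$$
for every $\varphi\in L^2$, however rough. The constant error in (2) is spread over at least order $n$ directions.

**(2) The common part receives a share $m/n$ of the noise.** Interpolation uses about $n$ degrees of freedom. The number $m$ can be read as the count of those that depend on $x$ alone. The ratio $m/n$ plays the role of the factor $p/(p+p_1)$ in the noise term of [1, Theorem 1]. Here the allocation of features changes the exponent of $n$.

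### 3.2 Insights for the joint architecture

**(J1) One redundant feature gives consistency.** With no task-specific input, the whole inconsistent model would be transferred. For $p\ge2$, adding one pure-noise input and averaging it out gives error of order $n^{-1/(p+1)}$.

**(J2) The descent floor is at $p_1=2\beta$, and it is minimax optimal.** The exponent in (4) increases up to $p_1=2\beta$ and decreases afterwards. When $2\beta$ is an integer, the best rate is $n^{-2\beta/(2\beta+p)}$. Under Gaussian noise no estimator has a better worst-case rate, even if it knows that $F$ depends only on $x$ [21].

**(J3) Overfitting can be faster than tuned ridge regression.** Ridge regression with a ReLU kernel on the $p$ true features saturates at the rate $n^{-(2p+2)/(3p+2)}$ [22]. For smooth $F$, Theorem 2 gives a faster rate whenever $p_1>2p+2$.

### 3.3 Insights for two branches

**(S1) There is a phase transition at $p_1=p$.** For $p\ge2$, the common branch is consistent exactly when $p_1>p$. Multiplying either kernel by a fixed positive constant preserves Assumption 2, so it cannot move the threshold.

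**(S2) Linear common parameters are learned at the parametric rate.** This holds even when $x$ and $z$ are dependent and the task-specific network fits all the residual noise.

## 4 Further Discussion

### 4.1 What does the target task gain?

We consider Option A of [1], which freezes the transferred part. The target has $n_2$ fresh samples
$$y=f(x)+g_2(z_2)+\epsilon_2 .$$
Here $x$ and $z_2\in[0,1]^{p_2}$ are uniform, $\epsilon_2$ is centered with variance $\sigma_2^2\ge0$, and all three are independent. A ReLU kernel on $z_2$, with RKHS $\mathcal H_2\ni g_2$, interpolates the residuals $y-\hat f(x)$ and returns $\hat g_2$. Let $\mathcal L=\mathbb E\|\hat f+\hat g_2-f-g_2\|^2$.

**Proposition 1.** Let $p_2\ge3$ and $F\in\mathcal H$. For a regular source architecture,
$$c\Big(\sigma^2\frac mn+\sigma_2^2\Big)\le\mathcal L\le C\big(\mathcal L_{\rm co}+\sigma_2^2+n_2^{-1/p_2}\|g_2\|_{\mathcal H_2}^2\big).$$
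For the split architecture with $p_1\le p$, we have $\mathcal L\ge c\sigma^2$.

Thus a regular source architecture and clean target labels give a consistent target model, although the source model is inconsistent.

### 4.2 Where should a fixed budget of features go?

Fix $p+p_1=P$. For $F\in\mathcal H$, the exponents in Theorems 2 and 3(b) decrease with $p$, so redundant features should go to the task-specific part. In the split architecture, giving up true features can help even with unlimited data.

**Proposition 2.** Let all features be independent and uniform. Suppose $F=f\in H^{(s_0+1)/2}$ depends on $s_0$ common features, where $s_0<P\le2s_0$ and $P\ge5$. In the split architecture:

- Every allocation that keeps all $s_0$ features in the common branch has $\mathbb E\|\hat f-f\|^2\ge c\sigma^2$.
- Keeping only $p$ of them, with $2\le p<P/2$, gives $\mathbb E\|\hat f-f\|^2\to\|f-f_p\|^2$, where $f_p$ is the average of $f$ over the dropped features.

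The second allocation is better for all large $n$ whenever $\|f-f_p\|^2<c\sigma^2$.

## 5 Conclusion

For NTK models in fixed dimension, overfitting can be benign for transfer even though it is not benign for the source task. The allocation of input features decides whether this happens and determines the rate.

Our results concern the infinite-width kernel regime, and their constants may grow quickly with the number of features. The upper bounds do not cover $d\le2$. Fine-tuning of the common part (Option B of [1]) and networks that learn features remain open.

# Supplemental Material

## A Some useful lemmas

Throughout, $h$ and $\lambda$ correspond to $n$, even when only the first $j$ inputs are used. Distances between inputs are in the sup norm. Write $\zeta_i=\zeta(u_i)$, and set
$$\delta_j(u)=\min_{i\le j}|\zeta(u)-\zeta_i| .$$
Let $K_j$ be the Gram matrix of the first $j$ inputs.

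Let $R_j(u)$ be the component of $k(\cdot,u)$ orthogonal to $k(\cdot,u_1),\dots,k(\cdot,u_j)$, and let $P_j(u)=\|R_j(u)\|_{\mathcal H}$. For a functional $\ell=\langle e_0,\cdot\rangle_{\mathcal H}$, let $e_j$ be the corresponding component of $e_0$. Then
$$|e_j(u)|\le\|e_0\|_{\mathcal H}P_j(u),\qquad |R_j(u)(u')|\le P_j(u)P_j(u').\tag{5}$$
The *weights* of $\ell$ are $\alpha=K_n^{-1}(e_0(u_i))_{i\le n}$. They satisfy
$$\ell(I_ny)=\alpha^Ty,\qquad \ell(G-I_nG)=\langle e_n,G\rangle_{\mathcal H}\quad(G\in\mathcal H).\tag{6}$$

We use the following standard facts on $[0,1]^r$ [24]. The spaces $H^s$ admit bounded extension to $\mathbb R^r$ and form an interpolation scale. The space $H^{(r+1)/2}$ embeds in $C^{1/2}$. For $s>r/2$ and $0<t\le1$,
$$\sup|g|^2\le Ct^{-r/(2s)}\big(\|g\|^2+t\|g\|_{H^s}^2\big).$$

With two branches, each $G\in\mathcal H$ is an $L^2$-orthogonal sum $BG+G_0$, where $G_0$ depends only on $z$ and $\|G_0\|_{H^{(p_1+1)/2}}\le C\|G\|_{\mathcal H}$. In the joint and split architectures, $\|BG\|_{H^{p/(2\theta)}}\le C\|G\|_{\mathcal H}$. In the partially linear one, $BG$ is affine. Consequently, every regular architecture satisfies
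$$\sup|BG|^2\le Ct^{-\theta}\|G\|_t^2,\qquad \sup|G|^2\le Ct^{-d/(d+1)}\|G\|_t^2 .\tag{7}$$

**Lemma 1.** For distinct $\zeta_1,\dots,\zeta_j$, let $r_i=\min_{i'\ne i}|\zeta_i-\zeta_{i'}|$. Then $K_j\succeq c\operatorname{diag}(r_i)$. Moreover, $P_j(u)^2\ge c\,\delta_j(u)$.

*Proof.* Fix a smooth $\chi$ supported in $(-\frac12,\frac12)^d$ with $\chi(0)=1$. The function
$$G=\sum_i a_i\,\chi\big((\zeta-\zeta_i)/r_i\big)$$
interpolates $a$, and its terms have disjoint supports. Thus $\|G\|_{H^s}^2\le C\sum_i a_i^2r_i^{d-2s}$ for integer $s\ge0$. Interpolating the linear map $a\mapsto G$ gives the same bound for $s=(d+1)/2$. Hence $K_j$ is invertible and
$$a^TK_j^{-1}a\le\|G\|_{\mathcal H}^2\le C\sum_i a_i^2/r_i .$$
Finally, $P_j(u)^{-2}$ is the last diagonal entry of the inverse Gram matrix of $u_1,\dots,u_j,u$. ∎

Partition $[0,1]^d$ into equal cubic *cells* with side in $[h,2h]$. For a cell $Q$, let $Q^*$ be the union of $Q$ and all cells touching it. Define
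$$M_Q(G)=\begin{cases}\sup_{u\in Q^*}G(u)^2&\text{in the joint architecture},\\ \sup_{z\in Q^*}\int G(x,z)^2dx&\text{otherwise}.\end{cases}$$

**Lemma 2.** Every collection $\mathcal Q$ of cells and every $G\in\mathcal H$ satisfy
$$h^d\sum_{Q\in\mathcal Q}M_Q(G)\le C\int_{\zeta(u)\in\bigcup_{Q\in\mathcal Q}Q^*}G(u)^2du+C\lambda\|G\|_{\mathcal H}^2 .$$

*Proof.* Let $s=(d+1)/2$. Rescaling the Sobolev embedding on a box gives
$$h^d\sup_{Q^*}g^2\le C\int_{Q^*}g^2+Ch^{2s}|g|_{H^s(Q^*)}^2 .$$
Here $|\cdot|_{H^s}$ is the top-order seminorm, of Slobodeckij type if $s$ is not an integer. The boxes $Q^*$ have bounded overlap, so the squared seminorms sum to at most $C|g|^2_{H^s([0,1]^d)}$. Since $h^{2s}=\lambda$, this proves the joint case. With two branches, apply the inequality to $g=G(x,\cdot)$, whose seminorm equals that of $G_0$, and integrate over $x$. ∎

Let $\mathrm{ev}_u$ denote evaluation at $u$. For $\eta\ge0$, define
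$$V_j^\eta(\ell)=\min_{a\in\mathbb R^j}\Big\{\Big\|\ell-\sum_{i\le j}a_i\,\mathrm{ev}_{u_i}\Big\|_{\mathcal H^*}^2+\eta|a|^2\Big\}.$$
This is a squared seminorm in $\ell$. It decreases in $j$ and increases in $\eta$. We have $V_j^0(\ell)=\|e_j\|_{\mathcal H}^2$ and $V^0_j(\mathrm{ev}_u)=P_j(u)^2$. By duality,
$$V_j^h(\ell)=\sup\Big\{\ell(G)^2:\ \|G\|_{\mathcal H}^2+h^{-1}\sum_{i\le j}G(u_i)^2\le1\Big\}.\tag{8}$$

**Lemma 3.** Suppose the architecture is regular and $n/2\le j\le n$. There is an event $\mathcal E_j$, determined by $u_1,\dots,u_j$ and of probability at least $1-n^{-10}$, on which
$$P_j(u)^2\le V_j^h(\mathrm{ev}_u)\le C(\delta_j(u)+h)\qquad\text{for all }u.$$
Moreover, $\sup_u\mathbb EV_j^h(\mathrm{ev}_u)\le Ch$.

*Proof.* Let $G$ satisfy the constraint in (8), and let $u_i$ attain $\delta_j(u)$. Then $|G(u_i)|\le\sqrt h$. In the joint architecture, the embedding in $C^{1/2}$ gives $|G(u)-G(u_i)|\le C\sqrt{\delta_j(u)}$, which proves the first claim.

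With two branches, the right side has the additional term $2\sup|BG|$. It suffices to show that $\sup|BG|^2\le Ch$.

Put $t=\lambda(\log n)^4$, and let $\xi_i$ represent $\mathrm{ev}_{u_i}$ in $(\mathcal H,\|\cdot\|_t)$. By (7) and $d\ge3$,
$$\|\xi_i\|_t^2\le A:=Cn/(\log n)^3 .$$
Also $c\le\|\mathbb E\,\xi_i\otimes\xi_i\|\le\rho_+$, where the lower bound follows by testing on the constant function. Under these bounds, the operator Bernstein inequality [23] states that, for fixed $a>0$,
$$\Pr\Big\{\Big\|\frac1j\sum_{i\le j}\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>a\Big\}\le CAe^{-cj/A}.$$
Take $a=\rho_-/2$, and let $\mathcal E_j$ be the complementary event. On it,
$$\rho_-\|G\|^2\le h/j+\tfrac12\rho_-(\|G\|^2+t),$$
so $\|G\|_t^2\le Ct$. Now (7) gives $\sup|BG|^2\le Ct^{1-\theta}\le Ch$, because $h=\lambda^{1/(d+1)}$ and $1-\theta>1/(d+1)$.

For the last claim, $\Pr\{\delta_j(u)>r\}\le e^{-\rho_-jr^d}$ gives $\mathbb E\delta_j(u)\le Ch$. Outside $\mathcal E_j$, use $V_j^h(\mathrm{ev}_u)\le k(u,u)\le C$. ∎

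**Lemma 4.** In any architecture, for $\varphi\in L^2$ and $j<j'$,
$$\mathbb EV_{j'}^\eta(\langle\varphi,\cdot\rangle)\le\frac{1}{\rho_-(j'-j)}\int\varphi(u)^2\big(\mathbb EV_j^\eta(\mathrm{ev}_u)+\eta\big)du .\tag{9}$$
In a regular architecture, every $\ell$ and every $j\in\{n-2,n-1,n\}$ satisfy
$$\mathbb E\|e_j\|_{\mathcal H}^2\le\mathbb EV_j^h(\ell)\le C\lambda\|\ell\|_*^2 .\tag{10}$$

*Proof.* Condition on the first $j$ inputs. Let $a(u)$ attain $V_j^\eta(\mathrm{ev}_u)$, and define
$$Z(u)=\Big(\mathrm{ev}_u-\sum_{i\le j}a_i(u)\mathrm{ev}_{u_i},\ \sqrt\eta\,a(u)\Big)\in\mathcal H^*\times\mathbb R^j .$$
Give each input $i>j$ the weight $b_i=\varphi(u_i)/((j'-j)\rho(u_i))$. Give the first $j$ inputs the weight vector $\int\varphi(u)a(u)\,du-\sum_{i>j}b_ia(u_i)$. The objective defining $V_{j'}^\eta$ then equals
$$\Big\|\int\varphi Z\,du-\sum_{i>j}b_iZ(u_i)\Big\|^2+\eta\sum_{i>j}b_i^2 .$$
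The first term is the squared error of an unbiased average of $j'-j$ independent vectors. Bounding variance by second moment proves (9).

For (10), represent $\ell$ in $(\mathcal H,\|\cdot\|_\lambda)$:
$$\ell=\langle\varphi,\cdot\rangle+\lambda\langle\varphi,\cdot\rangle_{\mathcal H},\qquad \|\ell\|_*^2=\|\varphi\|^2+\lambda\|\varphi\|_{\mathcal H}^2 .$$
Apply (9) with sample sizes $\lceil n/2\rceil$ and $n-2$. By Lemma 3, the first summand contributes at most $C\lambda\|\varphi\|^2$. With zero weights, the second contributes at most $\lambda^2\|\varphi\|_{\mathcal H}^2$. ∎

**Lemma 5.** Let $\varphi\in\mathcal H$ with $\|\varphi\|=1$, and let $\alpha$ and $e_n$ correspond to $\ell=\langle\varphi,\cdot\rangle$. Then
$$\big(\mathbb E\langle\varphi,I_n\varphi\rangle\big)^2\le\rho_+n\,\mathbb E|\alpha|^2 .$$
If $\|\varphi\|_{\mathcal H}^2\,\mathbb E\|e_n\|_{\mathcal H}^2\le\frac14$, then $\mathbb E|\alpha|^2\ge1/(4\rho_+n)$.

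*Proof.* By (6), $\langle\varphi,I_n\varphi\rangle=\sum_i\alpha_i\varphi(u_i)=1-\langle e_n,\varphi\rangle_{\mathcal H}$. Apply the Cauchy–Schwarz inequality to each expression. ∎

We will apply Lemma 5 to the *cosines of degree $N$* in $r$ variables,
$$\prod_{l\le r}\sqrt2\cos(\pi k_lv_l),\qquad k\in\{1,\dots,N\}^r .$$
These $N^r$ functions are orthonormal, uniformly bounded and of mean zero. Their $H^s$ norms are at most $C_sN^s$.

## B Proof of Theorem 1

Write $\psi=\|\ell\|_*^2$. Since $\|G\|_\lambda\le C\|G\|_{\mathcal H}$, we have
$$\|e_0\|_{\mathcal H}^2\le C\psi,\qquad \sup|e_j|^2\le C\psi .\tag{11}$$
By (6) and (10),
$$\mathbb E\big(\ell(\hat F)-\ell(F)\big)^2\le\sigma^2\,\mathbb E|\alpha|^2+C\lambda\psi\|F\|_{\mathcal H}^2 .$$
To prove (1), it therefore suffices to show that
$$\mathbb E|\alpha|^2\le C\psi/n .\tag{12}$$

Gram–Schmidt orthogonalization gives
$$e_j=e_{j-1}-\omega_jR_{j-1}(u_j),\qquad \omega_j=\frac{e_{j-1}(u_j)}{P_{j-1}(u_j)^2}.\tag{13}$$
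Here $\omega_j$ is the last weight of $\ell$ in the sample of size $j$. Put $v_j=\mathbb E\omega_j^2$. Exchangeability gives $\mathbb E|\alpha|^2=nv_n$. By (5), (11) and Lemma 1,
$$v_j\le C\psi\,\mathbb E\,\delta_{j-1}(u_j)^{-1}\le Cj\psi<\infty .\tag{14}$$
Fix $\varepsilon\in(0,1)$. We split $v_n$ according to the size of $r_n=\delta_{n-1}(u_n)$.

**Step 1: inputs without a close neighbor.** Let $a$ attain $V_n^h(\ell)$. The function $\sum_i\alpha_ik(\cdot,u_i)$ is the orthogonal projection of $e_0$ onto the span of the $k(\cdot,u_i)$. Therefore
$$(\alpha-a)^TK_n(\alpha-a)\le\Big\|e_0-\sum_ia_ik(\cdot,u_i)\Big\|_{\mathcal H}^2 .$$
Lemma 1 now gives
$$\sum_i\min\{r_i,h\}\,\alpha_i^2\le2\sum_ir_i(\alpha_i-a_i)^2+2h|a|^2\le CV_n^h(\ell).$$
By exchangeability and (10),
$$\mathbb E[\omega_n^2;\ r_n>\varepsilon h]\le\frac{C\lambda\psi}{\varepsilon hn}=\frac{C\psi}{\varepsilon n^2}.\tag{15}$$

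**Step 2: inputs with a close neighbor.** Let $Q_i$ be the cell containing $\zeta_i$, and set
$$S=h^d\,\mathbb E\sum_{i<n}M_{Q_i}(e_{n-1}).$$
Since $d\ge3$, we have $\int_{|\zeta|\le\varepsilon h}|\zeta|^{-2}d\zeta\le C\varepsilon h^{d-2}$. By (13) and Lemma 1,
$$\mathbb E[\omega_n^2;\ r_n\le\varepsilon h]\le C\,\mathbb E\sum_{i<n}\int_{|\zeta(u)-\zeta_i|\le\varepsilon h}\frac{e_{n-1}(u)^2}{|\zeta(u)-\zeta_i|^2}\,du\le C\varepsilon h^{-2}S .\tag{16}$$

**Step 3: counting each occupied cell once.** For $j\in\{n-2,n-1\}$, let $\mathcal Q_j$ be the set of cells occupied by the first $j$ inputs, and put
$$S_j=h^d\,\mathbb E\sum_{Q\in\mathcal Q_j}M_Q(e_j).$$
If $\zeta(u)\in Q^*$ for some $Q\in\mathcal Q_j$, then $\delta_j(u)\le4h$. On $\mathcal E_j$ this implies $P_j(u)^2\le Ch$, so
$$\int_{\delta_j\le4h}e_j^2\,du\le Ch^2\int\frac{e_j^2}{P_j^4}\,\rho\,du .$$
The last integral has expectation $v_{j+1}$. By (11), the complement of $\mathcal E_j$ contributes at most $Cn^{-10}\psi\le C\lambda^2\psi$. Lemma 2 and (10) therefore give
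$$S_j\le C(h^2v_{j+1}+\lambda^2\psi).\tag{17}$$

**Step 4: accounting for repeated cells.** Inputs that are alone in their cell among $u_1,\dots,u_{n-1}$ contribute at most $S_{n-1}$ to $S$. By exchangeability and $nh^d=1$, the others contribute at most
$$\mathbb E\big[M_{Q_{n-1}}(e_{n-1});\ Q_{n-1}\in\mathcal Q_{n-2}\big].$$
Suppose $Q_{n-1}\in\mathcal Q_{n-2}$ and $\mathcal E_{n-2}$ holds. Then (5) gives $|R_{n-2}(u_{n-1})(u)|\le Ch$ whenever $\zeta(u)\in Q_{n-1}^*$. Hence, by (13),
$$M_{Q_{n-1}}(e_{n-1})\le2M_{Q_{n-1}}(e_{n-2})+Ch^2\omega_{n-1}^2 .$$
The input $u_{n-1}$ is independent of $(e_{n-2},\mathcal Q_{n-2})$ and falls in any given cell with probability at most $Ch^d$. The first term on the right thus contributes at most $CS_{n-2}$. Using (11) outside $\mathcal E_{n-2}$, and then (17), we obtain
$$S\le C\big(h^2v_n+h^2v_{n-1}+\lambda^2\psi\big).\tag{18}$$

**Step 5: closing the recursion.** Combining (15), (16) and (18) gives
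$$v_n\le\frac{C\psi}{\varepsilon n^2}+C\varepsilon(v_n+v_{n-1}),$$
where $C$ does not depend on $\varepsilon$, $n$ or $\ell$. Choose $\varepsilon$ so that $C\varepsilon\le1/10$. The quantity $\psi=\psi_n$ is nondecreasing in $n$, so $A_n=n^2v_n/\psi_n$ satisfies
$$A_n\le C+\tfrac49A_{n-1}$$
for all large $n$. The initial value is bounded by (14). Hence $A_n\le C$, which proves (12) and (1).

**Upper bounds in (2) and (3).** By (7), $\|\mathrm{ev}_u\|_*^2\le Cn$, and the functional $G\mapsto BG(x)$ has squared dual norm at most $Cm$. Apply (1) and integrate over $u$ or $x$.

**Lower bounds in (2) and (3).** For any orthonormal family, with weights $\alpha^\varphi$ for $\langle\varphi,\cdot\rangle$, Bessel's inequality gives
$$\mathcal L_{\rm src}\ge\sigma^2\sum_\varphi\mathbb E|\alpha^\varphi|^2 .\tag{19}$$
If the family depends only on $x$, then $\langle\varphi,G\rangle=\langle\varphi,BG\rangle$, so (19) also holds for $\mathcal L_{\rm co}$. By (10) and Lemma 5, each $\varphi$ for which $\lambda\|\varphi\|_{\mathcal H}^2$ is below a small constant contributes at least $c\sigma^2/n$.

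For (2), use the cosines in $\zeta$ of degree $\lfloor c/h\rfloor$. There are at least $c'n$ of them.

For (3) in the joint and split architectures, use the cosines in $x$ of degree $N=\lfloor c\lambda^{-\theta/p}\rfloor$. They satisfy $\|\varphi\|_{\mathcal H}^2\le CN^{p/\theta}$, and there are at least $c'm$ of them. In the partially linear architecture, $m=1$ and we use $\varphi=\sqrt{12}(x_1-\frac12)$. ∎

## C Proof of Theorem 2

Here $m=h^{-p}$, so the first claim follows from (3). For any $F$, the noise contributes order $m/n=h^{p_1}$ to $\mathcal L_{\rm co}$. It remains to bound the bias $\mathbb E\|B\Delta\|^2$, where $\Delta=F-I_nF$.

**Upper bound.** Since $d+1>p_1$, it suffices to treat $\beta\le(d+1)/2$. Extension and Fourier truncation at frequency $1/h$ give $G\in\mathcal H$ with
$$\|F-G\|^2+\lambda\|G\|_{\mathcal H}^2\le Ch^{2\beta}.$$
Draw one more input $u_{n+1}$. From $\Pr\{r_i\le r\mid u_i\}\le C(r/h)^d$ we get $\mathbb E[r_i^{-b}\mid u_i]\le Ch^{-b}$ for $b=1,2$. By Lemma 1,
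$$\mathbb E\|I_{n+1}F\|_{\mathcal H}^2\le2\|G\|_{\mathcal H}^2+C\,\mathbb E\sum_i\frac{(F-G)(u_i)^2}{r_i}\le\frac{Ch^{2\beta}}{\lambda}.$$

Let $\gamma=K_{n+1}^{-1}(F(u_i))_{i\le n+1}$. The Schur complement formula gives $\Delta(u_{n+1})=\gamma_{n+1}P_n(u_{n+1})^2$. The embedding in $C^{1/2}$ gives $P_n^2\le C\delta_n$. By exchangeability and Lemma 1,
$$\mathbb E\int\frac{\Delta^2}{\delta_n}\,du\le C\,\mathbb E[r_{n+1}\gamma_{n+1}^2]\le\frac Cn\,\mathbb E\,\gamma^TK_{n+1}\gamma\le Ch^{2\beta-1}.\tag{20}$$

We next show that, with probability at least $1-Cne^{-c/h}$,
$$\sup_x\int\delta_n(x,z)\,dz\le Ch .\tag{21}$$
Consider a dyadic grid of side $a=\kappa h\le1$, where $\kappa$ exceeds a large constant $\kappa_0$. Each column with a fixed $x$-cube contains $T=a^{-p_1}$ cubes. The probability that at least $J=\lceil T/\kappa^2\rceil$ of them contain no input is at most
$$\binom TJe^{-\rho_-J\kappa^d}\le\big(e\kappa^2e^{-\rho_-\kappa^d}\big)^J\le e^{-cJ\kappa^d}\le e^{-c/h}.$$
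The last step uses $J\kappa^d\ge T\kappa\ge1/h$. There are at most $Cn$ columns over all these grids.

If $\delta_n(u)>a$, the cube containing $u$ is empty. Outside the exceptional events, the set $\{z:\delta_n(x,z)>a\}$ therefore has measure at most $(h/a)^2$, for every $x$ and every dyadic $a\ge\kappa_0h$. Summing over scales proves (21).

On the event (21), the Cauchy–Schwarz inequality in $z$ gives $\|B\Delta\|^2\le Ch\int\Delta^2/\delta_n$. By (20), this contributes at most $Ch^{2\beta}$. On its complement, $|F|\le1$ and Lemma 1 give $\|B\Delta\|^2\le C\sum_ir_i^{-1}$. This bound has second moment at most $Cn^2/h^2$, so its contribution is smaller than any power of $n$. Thus the bias is at most $Ch^{2\beta}$.

**Lower bound.** Take the cosines in $x$ of degree $N=\lceil C_1/h\rceil$. Bessel's inequality and (3) with $F=0$ give
$$\sum_\varphi\mathbb E|\alpha^\varphi|^2\le Ch^{-p}/n .$$
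For large $C_1$, one of these cosines therefore has $\mathbb E|\alpha^\varphi|^2\le1/(4\rho_+n)$. Lemma 5 gives $\mathbb E\langle\varphi,I_n\varphi\rangle\le\frac12$. The function $F=cN^{-\beta}\varphi$ belongs to $\mathcal F_\beta$, and
$$\mathbb E\|B\Delta\|^2\ge(\mathbb E\langle\varphi,\Delta\rangle)^2\ge c'h^{2\beta}.$$
Adding the noise contribution proves (4). ∎

## D Proof of Theorem 3

Part (b) is (3) with $m=n^{p(p_1+1)/(p_1(p+1))}$.

For (c), the $l$-th linear coefficient of $G\in\mathcal H$ is $12\langle x_l-\frac12,G\rangle$. The upper bound follows from (1), and the lower bound from the last paragraph of Appendix B.

For (a), let $p_1\le p$ and put $\tau_j=\mathbb E\int P_j(u)^2du$. We first prove
$$\tau_j\le Cj^{-1/p}.\tag{22}$$
Let $\Pi$ be the $L^2$ projection onto sums of a step function of $x$ and a step function of $z$, on grids of side $1/N$. An orthonormal basis $\{b\}$ of this space satisfies
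$$\sum_bb(u)^2=N^p+N^{p_1}-1\le2N^p .$$

Let $\Pi$ also act on $\mathcal H$-valued functions of $u$. The map $R_0(u)=k(\cdot,u)$ is the sum of a $\frac12$-Hölder function of $x$ and a $\frac12$-Hölder function of $z$. Hence
$$\int\|(1-\Pi)R_0\|_{\mathcal H}^2\,du\le C/N .$$
The same bound holds for $R_{2j}$, which is obtained from $R_0$ by an orthogonal projection in $\mathcal H$ that does not depend on $u$.

We have $\|\int bR_{2j}\,du\|_{\mathcal H}^2=V_{2j}^0(\langle b,\cdot\rangle)$. Pythagoras' theorem and (9) therefore give
$$\tau_{2j}\le\frac CN+\sum_b\mathbb EV_{2j}^0(\langle b,\cdot\rangle)\le\frac CN+\frac{2N^p}{\rho_-j}\,\tau_j .$$
With $N=\lfloor(\rho_-j/8)^{1/p}\rfloor$, this becomes $\tau_{2j}\le Cj^{-1/p}+\tau_j/4$ for large $j$. Since $2^{1/p}/4<1$ and $\tau_j$ is nonincreasing, (22) follows.

Now let $\varphi$ be a cosine in $x$ of degree $N'=\lfloor cn^{1/p}\rfloor$. Since $\varphi$ is bounded, (9) and (22) give $\mathbb E\|e_n\|_{\mathcal H}^2\le Cn^{-1-1/p}$. Also $\|\varphi\|_{\mathcal H}^2\le C(N')^{p+1}$. For small $c$, Lemma 5 applies to all $(N')^p\ge c'n$ of these cosines. The version of (19) for $\mathcal L_{\rm co}$ gives $\mathcal L_{\rm co}\ge c''\sigma^2$. ∎

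## E Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Condition on the source sample. Put $D=f-\hat f$ and $\bar D=\int D$. The residual labels equal $g_2(z_2)+\bar D$ plus centered noise. This noise is independent of $z_2$ and has variance $\|D-\bar D\|^2+\sigma_2^2$. By orthogonality, the target error is
$$\|D-\bar D\|^2+\|\hat g_2-g_2-\bar D\|^2 .$$
Apply (2) to the second term, for one ReLU kernel on $p_2$ features, and use $\|g_2+\bar D\|_{\mathcal H_2}^2\le2\|g_2\|_{\mathcal H_2}^2+C\|D\|^2$. This gives the upper bound and the term $c\sigma_2^2$ in the lower bound.

The lower bounds in (3) and Theorem 3(a) use only test functions of mean zero. They therefore also hold for $\mathbb E\|D-\bar D\|^2$. ∎

*Proof of Proposition 2.* Keeping all $s_0$ features forces $p\ge s_0\ge p_1$, so Theorem 3(a) applies.

In the second allocation, $p_1>p\ge2$. The labels equal $f_p$ plus the noise $\epsilon+f-f_p$. Given the retained inputs, this noise has mean zero and variance at most $\sigma^2+4\sup|f|^2$. Since $f_p\in H^{(p+1)/2}$, the upper bound in (3) gives $\mathbb E\|\hat f-f_p\|^2\to0$. Finally, $f-f_p$ is orthogonal to every function of the retained features, so $\mathbb E\|\hat f-f\|^2\to\|f-f_p\|^2$. ∎
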